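# Spectral decomposition and spectrum-determined growth for stabilizable boundary control systems with finitely many inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems on a Hilbert space with finitely many, not necessarily admissible, inputs are studied. Every exponentially stabilizable system of this kind is shown to split into an exponentially stable part and a part with a Riesz basis of invariant subspaces of bounded dimension. No assumption on eigenvalues or eigenvectors is made. The splitting persists in every closed loop with a finite-dimensional compensator, provided that the loop generates a $C_0$-semigroup. The growth bound of such a loop is the larger of its spectral bound and a constant of the plant, which does not exceed the growth bound of any state-feedback design. As an application, the spectrum-determined growth condition is obtained for evolution equations on a bounded interval with constant, invertible, diagonal principal part and lower-order coupling, under all boundary conditions that generate a $C_0$-semigroup in $L^2$.

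## 1. Introduction

Boundary control systems with finitely many inputs, in closed loop with a compensator, are the subject of this article. Their stability is usually assessed by computing eigenvalues. This requires the spectrum-determined growth condition (SDGC), which can fail for operators with compact resolvent (Zabczyk, 1975), even for a wave equation in two space dimensions (Renardy, 1994).

For late-lumping observer-based feedback, Riesmeier and Woittennek (2022a) obtain the SDGC by showing that the closed loop is Riesz-spectral. Their proof uses a perturbation theorem of Xu and Sallet (1996). It needs a single input, a Riesz-spectral desired operator with simple eigenvalues, and a condition linking the input operator to the spectral gaps.

It will be proven that no such hypothesis is needed to decide stability from the eigenvalues, once the loop generates a semigroup. *Stabilizability by finitely many inputs itself forces a Riesz basis with parentheses on the slow part of the dynamics* (Theorems 5 and 6). For every such loop $\mathcal A^{\rm cl}$ with a finite-dimensional compensator, the growth bound $\omega$ and the spectral bound $s$ satisfy
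$$\omega(\mathcal A^{\rm cl})=\max\{s(\mathcal A^{\rm cl}),\omega_*\},\qquad \omega_*\le\omega(\mathcal A^{\rm dc})$$
(Theorem 8). Here $\omega_*$ depends only on the plant, and $\mathcal A^{\rm dc}$ is any generator assigned by state feedback. The compensator need not be related to $\mathcal A^{\rm dc}$.

For bounded input operators of finite rank, stabilizability is known to force a finite-dimensional unstable part (Curtain and Zwart, 1995, Theorem 5.2.6). Theorem 6 is the counterpart for unbounded input operators. There are two close predecessors. Rebarber and Zwart (1998) derive necessary spectral conditions and exclude optimizability for a class of systems violating the SDGC. Jacob and Zwart (1999) obtain a splitting into a stable and an exactly controllable part, for admissible inputs and under an additional hypothesis.

The Riesz basis criteria of Xu and Yung (2005) and Zwart (2010) also exploit semigroup generation. They assume a distribution of the eigenvalues and, in the latter case, a group with complete root vectors. Here the distribution is a conclusion. The SDGC is known for one-dimensional hyperbolic systems (Neves et al., 1986) and for bounded perturbations of normal operators with boundedly many eigenvalues per unit disk (Renardy, 1993). For operators with compact resolvent, Theorem 11 replaces the latter hypothesis by a necessary and sufficient one. Theorem 12 covers one-dimensional systems of mixed order.

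Section 2 fixes the setting. The decomposition will be constructed in Section 3 and applied to closed loops in Section 4. Section 5 states the scope of the results.

## 2. Preliminaries

This section collects the notation, the system class and the results quoted from the literature.

### 2.1 Basic notation

All Hilbert spaces are complex. A *generator* is the generator $\mathcal A$ of a $C_0$-semigroup $T(t)$ on a Hilbert space $\mathcal X$. Its spectrum, resolvent set and resolvent are $\sigma(\mathcal A)$, $\rho(\mathcal A)$ and $R(\mathcal A,\lambda)=(\lambda-\mathcal A)^{-1}$, abbreviated $R(\lambda)$. Moreover,
$$s(\mathcal A)=\sup\operatorname{Re}\sigma(\mathcal A),\qquad \omega(\mathcal A)=\lim_{t\to\infty}t^{-1}\log\|T(t)\|,$$
where the value $-\infty$ is allowed. One always has $s(\mathcal A)\le\omega(\mathcal A)$, and the SDGC means equality. Eigenvalues are counted with algebraic multiplicity.

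The completion of $\mathcal X$ in the norm $\|R(\lambda)\cdot\|$ is $\mathcal X_{-1}\cong D(\mathcal A^*)'$. The extensions of $\mathcal A$, $R(\lambda)$ and $T(t)$ to this space keep their symbols. The half-plane $\operatorname{Re}\lambda>\alpha$ is written $\mathbb C_\alpha$. For a bounded operator $S$,
$$a_m(S)=\inf\{\|S-F\| : \operatorname{rank}F\le m\},$$
which depends continuously on $S$.

Two identities will be used repeatedly. If $R_0=R(\lambda_0)$, then $\lambda_0+z\in\rho(\mathcal A)$ exactly if $I+zR_0$ is invertible, and then
$$R(\lambda_0+z)=R_0(I+zR_0)^{-1}.\tag{1}$$
For bounded $S,S'$, whenever the inverses exist,
$$S'(I+zS')^{-1}-S(I+zS)^{-1}=(I+zS')^{-1}(S'-S)(I+zS)^{-1}.\tag{2}$$
Hence, for two generators on $\mathcal X$, the rank of $R(\mathcal A',\lambda)-R(\mathcal A,\lambda)$ is the same at all common resolvent points. If it is finite, this is written $\mathcal A'\sim\mathcal A$.

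### 2.2 System structure

A boundary control system $\dot x=\mathfrak Ax$, $u=\mathfrak Rx$, $y=\mathfrak Cx$ with finitely many inputs and outputs has the state-space form
$$\dot x(t)=\mathcal Ax(t)+\mathcal Bu(t),\qquad x(0)=x_0\in\mathcal X,\tag{3}$$
where $\mathfrak A=\mathcal A+\mathcal B\mathfrak R$ (Tucsnak and Weiss, 2009, Section 10.1). Only (3) will be used, with a generator $\mathcal A$ and any linear map $\mathcal B:\mathbb C^m\to\mathcal X_{-1}$.

The pair $(\mathcal A,\mathcal B)$ is *open-loop stabilizable* if, for each $x_0$, some $u\in L^2(0,\infty;\mathbb C^m)$ produces a mild solution in $L^2(0,\infty;\mathcal X)$. The operator $\mathcal B$ is *admissible* if $u\mapsto\int_0^{t_0}T(t)\mathcal Bu(t)\,dt$ is bounded from $L^2$ to $\mathcal X$ for some $t_0>0$. Admissibility is not assumed.

A *state-feedback operator* of $(\mathcal A,\mathcal B)$ is a generator $\mathcal A'$ on $\mathcal X$ with
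$$\mathcal A'h-\mathcal Ah\in\operatorname{ran}\mathcal B,\qquad h\in D(\mathcal A').$$
Inserting $h=R(\mathcal A',\lambda)f$ shows that $R(\mathcal A',\lambda)f-R(\mathcal A,\lambda)f$ lies in the range of $R(\mathcal A,\lambda)\mathcal B$. Therefore $\mathcal A'\sim\mathcal A$.

Every generator obtained by restricting $\mathfrak A$ is a state-feedback operator. This includes the desired operator $\mathcal A^{\rm dc}$ of a backstepping or flatness-based design. By duality, a generator $\mathcal A^{\rm do}$ assigned by output injection also satisfies $\mathcal A^{\rm do}\sim\mathcal A$.

A *compensator* is a second system $\dot p=\mathcal A_cp+\mathcal B_cu_c$ of the form (3), on a Hilbert space $\mathcal Z$. A *closed-loop operator* $\mathcal A^{\rm cl}$ is a state-feedback operator of $(\mathcal A\oplus\mathcal A_c,\mathcal B\oplus\mathcal B_c)$. Thus, the laws producing $u$ and $u_c$ are arbitrary, but **generation of a $C_0$-semigroup is part of the definition**. For the late-lumping loop, generation is shown in Riesmeier and Woittennek (2022a) under the assumptions made there.

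#### Example system

Let $x=(w_1,\dots,w_d,v)\in\mathcal X=L^2(0,1;\mathbb C^d)\times\mathbb C^n$ and
$$\partial_tw_l=c_l\,\partial_z^{\nu_l}w_l+(\mathcal Dx)_l,\qquad l=1,\dots,d,\tag{4}$$
with constants $c_l\in\mathbb C\setminus\{0\}$ and orders $\nu_l\ge1$. The coupling $\mathcal D$ is any bounded operator from
$$\mathcal W=H^{\nu_1-1}(0,1)\times\dots\times H^{\nu_d-1}(0,1)\times\mathbb C^n$$
to $L^2(0,1;\mathbb C^d)$.

A *realization* of (4) is a generator $\mathcal A$ on $\mathcal X$ with $D(\mathcal A)\subset\prod_lH^{\nu_l}(0,1)\times\mathbb C^n$ whose first $d$ components are the right-hand sides of (4). No other restriction is placed on the boundary conditions or on the equation for the lumped state $v$.

This class contains transport, heat, Schrödinger and linearized Korteweg–de Vries equations. It contains strings and Euler–Bernoulli beams in the coordinates $\partial_t\phi\pm\partial_z\phi$ and $\partial_t\phi\pm \mathrm i\partial_z^2\phi$, respectively. Finite networks of these elements with delays and finite-dimensional compensators are again of the form (4).

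### 2.3 Auxiliary results

**R1** (Gearhart–Prüss theorem; Prüss, 1984). If $\mathbb C_\alpha\subset\rho(\mathcal A)$ and the resolvent is bounded there, then $\omega(\mathcal A)\le\alpha$.

**R2** (Weinstein–Aronszajn formula; Kato, 1995, Section IV.6). Let $S$ be bounded and $F$ of finite rank. In $|\zeta|>\|S\|$, the spectrum of $S+F$ consists of the zeros of $\det(I+(S-\zeta)^{-1}F)$. They are isolated eigenvalues, with multiplicity equal to the order of the zero.

**R3** (Weiss and Rebarber, 2000, Section 3). Let $\mathcal B$ be admissible and $(\mathcal A,\mathcal B)$ open-loop stabilizable. The state trajectories minimizing $\|x\|_{L^2}^2+\|u\|_{L^2}^2$ are the orbits of an exponentially stable $C_0$-semigroup.

**R4** (Kreiss matrix theorem; Kreiss and Lorenz, 1989, Section 2.3). Consider a family of matrices $A$ of fixed size with $\|e^{tA}\|$ bounded uniformly in $A$ and $t\ge0$. Then there is a constant $C$ such that each $A$ has an upper triangular form $SAS^{-1}=(b_{kl})$ with $\|S\|+\|S^{-1}\|\le C$ and $|b_{kl}|\le C|\operatorname{Re}b_{kk}|$ for $k<l$.

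**R5** (Borichev and Tomilov, 2010). Let $T$ be bounded, $\mathrm i\mathbb R\subset\rho(\mathcal A)$ and $\theta>0$. Then $\|T(t)\mathcal A^{-1}\|=O(t^{-1/\theta})$ as $t\to\infty$ if and only if $\|R(\mathrm i\xi)\|=O(|\xi|^\theta)$ as $|\xi|\to\infty$.

## 3. Stabilizability and decomposition

The aim of this section is to establish the following structure.

**Definition 1.** A *Riesz decomposition of $\mathcal A$ at level $\alpha\in\mathbb R$* is a sequence $(P_j)_{j\in\mathbb Z}$ of bounded projections, possibly zero, which commute with $T(t)$, satisfy $P_jP_k=0$ for $j\ne k$, and have the following properties.

- **D1:** The spaces $\mathcal X_j=\operatorname{ran}P_j$ lie in $D(\mathcal A)$ and have uniformly bounded dimension. The operators $M_j=(\mathcal A-\mathrm ij)|_{\mathcal X_j}$ have uniformly bounded norm.
- **D2:** The series $P=\sum_jP_j$ converges strongly and, for some $K>0$ and all $h\in\mathcal X$,
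$$K^{-2}\sum_j\|P_jh\|^2\le\|Ph\|^2\le K^2\sum_j\|P_jh\|^2.$$
- **D3:** The part $\mathcal A_s$ of $\mathcal A$ in $\ker P$ satisfies $\omega(\mathcal A_s)<\alpha$.

In the equivalent norm $(\|(I-P)h\|^2+\sum_j\|P_jh\|^2)^{1/2}$, the generator is then the orthogonal sum
$$\mathcal A=\mathcal A_s\oplus\bigoplus_{j\in\mathbb Z}(\mathrm ij+M_j).\tag{5}$$

The attainable levels will be described by the abscissa up to which the resolvent is bounded modulo operators of bounded rank:
$$\omega_*(\mathcal A)=\inf\Big\{\alpha\in\mathbb R:\ \sup_{\lambda\in\mathbb C_\alpha\cap\rho(\mathcal A)}a_m(R(\lambda))<\infty\ \text{ for some }m\Big\}.\tag{6}$$
Taking $m=0$ gives $\omega_*(\mathcal A)\le\omega(\mathcal A)$. On a finite-dimensional space, $\omega_*=-\infty$.

### 3.1 Distribution of the eigenvalues

The first lemma applies the classical technique of perturbation determinants (Gohberg and Krein, 1969). What matters is that its constants do not depend on the position of the disk.

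**Lemma 2.** *Let $\lambda_0\in\rho(\mathcal A)$, $\|R(\lambda_0)\|\le L$, $a_m(R(\lambda_0))<c$ and $0<r\le1/(8c)$. Put $H=(2+8rL)^m$ and $N_0=\log_2H$. Then the spectrum in $|\lambda-\lambda_0|\le2r$ consists of at most $N_0$ isolated eigenvalues. If $|\lambda-\lambda_0|\le r$ and $\operatorname{dist}(\lambda,\sigma(\mathcal A))\ge\varepsilon$ with $0<\varepsilon\le2r$, then*
$$\|R(\lambda)\|\le2LH^3(2r/\varepsilon)^{N_0}.\tag{7}$$

**Proof.** Write $R_0=R(\lambda_0)=S+F$ with $\|S\|<c$ and $\operatorname{rank}F\le m$. For $|z|\le4r$ one has $\|zS\|\le1/2$ and
$$I+zR_0=(I+zS)(I+G(z)),\qquad G(z)=z(I+zS)^{-1}F.$$
Here $\operatorname{rank}G\le m$ and $\|G\|\le8r(L+c)\le8rL+1$.

The operator $I+G$ is the orthogonal sum of an identity and a matrix. At most $m$ singular values of this matrix exceed one, and none exceeds $2+8rL$. Hence the holomorphic function $\Delta(z)=\det(I+G(z))$ satisfies
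$$\Delta(0)=1,\qquad|\Delta|\le H,\qquad\|(I+G)^{-1}\|\le H/|\Delta|\ \text{ where }\Delta\neq0.$$
By (1), $\lambda_0+z\in\rho(\mathcal A)$ exactly if $\Delta(z)\ne0$, and then
$$\|R(\lambda_0+z)\|\le2LH/|\Delta(z)|.\tag{8}$$

By R2 with $\zeta=-1/z$, the order of a zero $z$ of $\Delta$ is the multiplicity of the eigenvalue $-1/z$ of $R_0$. This is also the multiplicity of the eigenvalue $\lambda_0+z$ of $\mathcal A$. Let $z_1,\dots,z_n$ be the zeros in $|z|\le2r$. Jensen's formula on $|z|\le4r$ gives $n\le N_0$.

Factorize $\Delta(z)=g(z)\prod_{k=1}^n\frac{z-z_k}{2r}$. The product has modulus at least one on $|z|=4r$ and at most one at $z=0$. Thus $|g|\le H$ and $|g(0)|\ge1$. The function $\log(H/|g|)$ is nonnegative and harmonic in $|z|<2r$, so Harnack's inequality bounds it by $3\log H$ on $|z|\le r$. Therefore $|g|\ge H^{-2}$ there, and (8) yields (7). ∎

Far to the right, a bound $L$ is available uniformly in the frequency. It can be carried to the left in a bounded number of steps.

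**Lemma 3.** *Let $\beta>\omega_*(\mathcal A)$.*

1. *The spectrum in $\overline{\mathbb C_\beta}$ consists of isolated eigenvalues. There is an integer $N\ge1$ such that each closed horizontal strip of height one contains at most $N$ of them.*
2. *For each $\varepsilon>0$, the resolvent is bounded on $\{\lambda\in\overline{\mathbb C_\beta}:\operatorname{dist}(\lambda,\sigma(\mathcal A))\ge\varepsilon\}$.*

**Proof.** Choose $\beta_0<\beta$, $m$ and $c$ such that $a_m(R(\lambda))<c$ on $\mathbb C_{\beta_0}\cap\rho(\mathcal A)$. Put $r=\min\{1/(8c),\beta-\beta_0\}$ and fix $b>\max\{\beta,\omega(\mathcal A)\}$. On $\overline{\mathbb C_b}$ the resolvent exists and is bounded by some $L_0$.

For $\xi\in\mathbb R$, start with $\lambda_0=b+\mathrm i\xi$. Suppose that $\operatorname{Re}\lambda_k>\beta$ and $\|R(\lambda_k)\|\le L_k$, with $L_k$ independent of $\xi$. By Lemma 2, at most $N_k$ spectral points lie within distance $2r$ of $\lambda_k$, with $N_k$ independent of $\xi$. The segment $[\lambda_k-r,\lambda_k-r/2]$ therefore contains a point $\lambda_{k+1}$ with
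$$\operatorname{dist}(\lambda_{k+1},\sigma(\mathcal A))\ge\frac{r}{4(N_k+1)}.$$
By (7), $\|R(\lambda_{k+1})\|\le L_{k+1}$ with $L_{k+1}$ independent of $\xi$. Moreover, $\lambda_{k+1}\in\mathbb C_{\beta_0}$, so Lemma 2 applies at this point too.

The construction stops at the first point with real part at most $\beta$, after no more than $2(b-\beta)/r+1$ steps. The disks of radius $r$ around the points $\lambda_k$ cover the rectangle
$$\beta\le\operatorname{Re}\lambda\le b,\qquad|\operatorname{Im}\lambda-\xi|\le r/2.$$
On this rectangle, Lemma 2 gives an eigenvalue count and a resolvent bound which are independent of $\xi$. Both claims follow. ∎

**Lemma 4.** *If $\mathcal A'\sim\mathcal A$, then $\omega_*(\mathcal A')=\omega_*(\mathcal A)$. Moreover, $\omega_*(\mathcal A_1\oplus\mathcal A_2)=\max\{\omega_*(\mathcal A_1),\omega_*(\mathcal A_2)\}$.*

**Proof.** Let the resolvent difference have rank $k$ and let $\alpha>\omega_*(\mathcal A)$. At common resolvent points,
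$$a_{m+k}(R(\mathcal A',\lambda))\le a_m(R(\mathcal A,\lambda)).$$
By Lemma 3 these points are dense in $\mathbb C_\alpha\cap\rho(\mathcal A')$. Continuity gives $\omega_*(\mathcal A')\le\alpha$, and symmetry proves the first claim. The second follows by the same density argument from
$$a_{2m}(S_1\oplus S_2)\le\max\{a_m(S_1),a_m(S_2)\}\le a_m(S_1\oplus S_2).\qquad∎$$

### 3.2 Modal decomposition

**Theorem 5.** *Every generator $\mathcal A$ on a Hilbert space has a Riesz decomposition at every level $\alpha>\omega_*(\mathcal A)$.*

**Proof.** *Step 1: contours.* Fix $\beta\in(\omega_*(\mathcal A),\alpha)$, let $\Lambda=\sigma(\mathcal A)\cap\overline{\mathbb C_\beta}$, and take $N$ from Lemma 3. Put
$$\delta=\frac{\alpha-\beta}{3},\qquad\varepsilon=\frac{\min\{1,\delta\}}{8N},\qquad b=\max\{\alpha,\omega(\mathcal A)\}+1.$$

At most $N$ points of $\Lambda$ have imaginary part in $[j-\frac14,j+\frac34]$. Since $2N\varepsilon<\frac12$, some $\eta_j\in[j,j+\frac12]$ has distance at least $\varepsilon$ from $\operatorname{Im}\Lambda$.

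At most $2N$ points of $\Lambda$ have imaginary part in $[j-\frac14,j+\frac74]$. Since $4N\varepsilon<\delta$, some $\alpha_j\in[\beta+\delta,\alpha-\delta]$ has distance at least $\varepsilon$ from their real parts.

The rectangles
$$Q_j=\{\lambda:\ \alpha_j<\operatorname{Re}\lambda<b,\ \ \eta_j<\operatorname{Im}\lambda<\eta_{j+1}\}$$
are disjoint, and each contains at most $2N$ eigenvalues. Their closures and $\mathbb C_b$ together cover $\mathbb C_{\alpha-\delta}$. Their boundaries have distance at least $\varepsilon$ from $\sigma(\mathcal A)$. By Lemma 3, $\|R(\lambda)\|\le C_0$ on all $\partial Q_j$, for a single constant $C_0$.

Define the spectral projections
$$P_j=\frac1{2\pi \mathrm i}\oint_{\partial Q_j}R(\lambda)\,d\lambda,\qquad\text{so that}\qquad(\mathcal A-\mathrm ij)P_j=\frac1{2\pi \mathrm i}\oint_{\partial Q_j}(\lambda-\mathrm ij)R(\lambda)\,d\lambda.$$
They commute with $T(t)$, annihilate each other and have rank at most $2N$. Both integrals are bounded uniformly in $j$. This proves D1.

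*Step 2: unconditional convergence.* For $\xi\in[j,j+1]$, the operator $E=(b+\mathrm i\xi-\mathcal A)P_j$ has norm at most a constant $C_1$, and
$$P_j=E\,R(b+\mathrm i\xi)=R(b+\mathrm i\xi)\,E.$$
Hence $\|P_jh\|\le C_1\|R(b+\mathrm i\xi)h\|$ and $\|P_j^*h\|\le C_1\|R(b+\mathrm i\xi)^*h\|$.

Now square, integrate over $[j,j+1]$ and sum over $j$. The function $\xi\mapsto R(b+\mathrm i\xi)h$ is the Fourier transform of $e^{-bt}T(t)h$, $t\ge0$, and the adjoint has the analogous representation. Plancherel's theorem gives
$$\sum_j\|P_jh\|^2\le K^2\|h\|^2,\qquad\sum_j\|P_j^*h\|^2\le K^2\|h\|^2,\tag{9}$$
with $K^2=2\pi C_1^2\int_0^\infty e^{-2bt}\|T(t)\|^2dt$. For finite $J\subset\mathbb Z$ and $g\in\mathcal X$, it follows that
$$\Big|\Big\langle\sum_{j\in J}P_jh,g\Big\rangle\Big|=\Big|\sum_{j\in J}\langle P_jh,P_j^*g\rangle\Big|\le K\Big(\sum_{j\in J}\|P_jh\|^2\Big)^{1/2}\|g\|.$$
Thus $\sum_jP_j$ converges strongly and unconditionally to a bounded projection $P$, and the upper estimate in D2 holds. The lower estimate is (9) applied to $Ph$.

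*Step 3: the remainder.* The function $R(\lambda)(I-P_j)$ extends holomorphically to a neighborhood of $\overline{Q_j}$. So does
$$R(\lambda)(I-P)=R(\lambda)(I-P_j)(I-P).$$
By the maximum principle, its norm on $\overline{Q_j}$ is at most $C_0\|I-P\|$.

Consequently, the resolvent of $\mathcal A_s$ is uniformly bounded on the dense subset $\mathbb C_{\alpha-\delta}\cap\rho(\mathcal A)$ of $\mathbb C_{\alpha-\delta}$. Since a resolvent is unbounded near the spectrum, the whole half-plane lies in $\rho(\mathcal A_s)$, with the same bound. R1 gives $\omega(\mathcal A_s)\le\alpha-\delta$, which is D3. ∎

### 3.3 Characterization of stabilizable systems

**Theorem 6.** *For a generator $\mathcal A$ on a Hilbert space, the following are equivalent.*

- *(a) Some generator $\mathcal A'\sim\mathcal A$ is exponentially stable.*
- *(b) $(\mathcal A,\mathcal B)$ is open-loop stabilizable for some $m$ and some $\mathcal B:\mathbb C^m\to\mathcal X_{-1}$.*
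- *(c) $\omega_*(\mathcal A)<0$.*
- *(d) $\mathcal A$ has a Riesz decomposition at level $0$.*

**Proof.** Lemma 4 gives (a)⇒(c), and Theorem 5 gives (c)⇒(d).

*(b)⇒(c).* As in Rebarber and Zwart (1998), the Laplace transforms of a stabilizing input and its trajectory are used. They satisfy $(\lambda-\mathcal A)\hat x(\lambda)=x_0+\mathcal B\hat u(\lambda)$ for large $\operatorname{Re}\lambda$ and, by analytic continuation, on $\mathbb C_0$.

For $\lambda\in\mathbb C_0\cap\rho(\mathcal A)$, let $\Pi_\lambda$ be the orthogonal projection onto $(\operatorname{ran}R(\lambda)\mathcal B)^\perp$. Then
$$\|\Pi_\lambda R(\lambda)x_0\|\le\|\hat x(\lambda)\|\le(2\operatorname{Re}\lambda)^{-1/2}\|x\|_{L^2}.$$
The uniform boundedness principle provides $c>0$ with
$$a_m(R(\lambda))\le\|\Pi_\lambda R(\lambda)\|\le c(\operatorname{Re}\lambda)^{-1/2}.$$
Hence $\omega_*(\mathcal A)\le0$, and $\rho(\mathcal A)$ is dense in $\mathbb C_0$ by Lemma 3.

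Put $\delta=(12c)^{-2}$. Each $\lambda\in\rho(\mathcal A)$ with $|\operatorname{Re}\lambda|\le\delta$ has the form $\lambda_0+z$ with $\lambda_0\in\mathbb C_\delta\cap\rho(\mathcal A)$ and $|z|\le3\delta$. Write $R(\lambda_0)=S+F$ with $\operatorname{rank}F\le m$ and $\|S\|\le24c^2$. Then $\|zS\|\le\frac12$, and (1), (2) give
$$a_m(R(\lambda))\le\|S(I+zS)^{-1}\|\le48c^2.$$
Therefore $\omega_*(\mathcal A)\le-\delta$.

*(d)⇒(b) and (a).* Use the orthogonal form (5), with $\dim\mathcal X_j\le N$, and put $M=\bigoplus_jM_j$. Choose an integer $q$ so large that $t_0=2\pi/q$ satisfies $e^{t_0\|M\|}<2$.

Let $B_j:(\mathbb C^N)^q\to\mathcal X_j$ select the component with index $j\bmod q$ and apply a coisometry $\mathbb C^N\to\mathcal X_j$ to it. The series $\mathcal B=\sum_jB_j$ converges in $\mathcal X_{-1}$, because the resolvent at a fixed point has norm $O(1/|j|)$ on $\mathcal X_j$. Define
$$(\Phi_0u)_j=\int_0^{t_0}e^{\mathrm ijt}B_ju(t)\,dt.$$
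Indices in different residue classes use orthogonal input components. Within one class, the exponentials are orthogonal on $(0,t_0)$. Hence $\Phi_0$ is bounded and $\Phi_0\Phi_0^*=t_0I$ on $\operatorname{ran}P$. Furthermore,
$$\Phi u:=\int_0^{t_0}T(t)\mathcal Bu(t)\,dt=\sum_{k\ge0}\frac{M^k}{k!}\Phi_0(t^ku),$$
so that
$$\|\Phi-\Phi_0\|\le\sqrt{t_0}\,(e^{t_0\|M\|}-1)<\sqrt{t_0}.$$
Thus $\mathcal B$ is admissible and $\Phi$ maps onto $\operatorname{ran}P$. The component $Px$ can be steered to zero in time $t_0$, while $(I-P)x$ is unaffected and decays exponentially. This proves (b).

Let $\mathcal A'$ be the exponentially stable generator from R3. Laplace transformation of the optimal trajectories shows that $R(\mathcal A',\lambda)-R(\mathcal A,\lambda)$ maps into $\operatorname{ran}R(\mathcal A,\lambda)\mathcal B$. This proves (a). ∎

Applying the theorem to $\mathcal A-\alpha$ gives
$$\omega_*(\mathcal A)=\inf\{\omega(\mathcal A'):\mathcal A'\sim\mathcal A\}.\tag{10}$$
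It also shows that no Riesz decomposition exists at a level $\alpha\le\omega_*(\mathcal A)$. The range of levels in Theorem 5 is therefore exact.

**Remark 7.** The left edges of the rectangles $Q_j$ cannot always be placed on one line. Consider the orthogonal sum of the matrices
$$\begin{pmatrix}\mathrm ij+\gamma_j+1/j&1\\0&\mathrm ij+\gamma_j-1/j\end{pmatrix},\qquad j\ge1.$$
Choose $\gamma_j\in[-1,0]$ so that the intervals $(\gamma_j-1/j,\gamma_j+1/j)$ cover each point of $[-1,0]$ infinitely often. The operator has the form (5) with $P=I$, so $\omega_*=-\infty$. However, the eigenprojections of the $j$-th block have norm at least $j/2$. No vertical line with abscissa in $[-1,0]$ splits the eigenvectors by a bounded projection.

## 4. Spectrum-determined growth

In this section the decomposition will be transferred to closed loops. Afterwards, in-domain perturbations and the example system are treated.

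### 4.1 Properties of the closed-loop system

The compensator is required to satisfy
$$\omega_*(\mathcal A_c)\le\omega_*(\mathcal A).\tag{11}$$
This holds for every finite-dimensional compensator. By Lemma 4 it also holds for an infinite-dimensional observer with $\mathcal A_c\sim\mathcal A$, and it is preserved when delay lines, whose growth bound is $-\infty$, are added.

**Theorem 8.** *Let $\mathcal A^{\rm cl}$ be a closed-loop operator in the sense of Section 2.2, with semigroup $T(t)$. Assume (11) and put $\omega_*=\omega_*(\mathcal A)$.*

1. *$\mathcal A^{\rm cl}$ has a Riesz decomposition at every level $\alpha>\omega_*$. Its spectrum in $\operatorname{Re}\lambda>\omega_*$ consists of isolated eigenvalues of finite multiplicity.*
2. *The growth bound is*
$$\omega(\mathcal A^{\rm cl})=\max\{s(\mathcal A^{\rm cl}),\omega_*\}.\tag{12}$$
*If $s(\mathcal A^{\rm cl})>\omega_*$, then $\|T(t)\|\le C(1+t)^{N-1}e^{s(\mathcal A^{\rm cl})t}$ for some $C,N$ and all $t\ge0$.*
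3. *For $t>0$, the sets $\sigma(T(t))$ and $\overline{e^{t\sigma(\mathcal A^{\rm cl})}}$ coincide in $|\zeta|>e^{t\omega_*}$.*
4. *If $\mathcal A^{\rm cl}$ generates a group and $\omega_*<-\omega(-\mathcal A^{\rm cl})$, then there is a Riesz decomposition with $P=I$. In this case the root vectors yield a Riesz basis with parentheses of bounded length for the whole state space.*

**Proof.** Lemma 4 and (11) give $\omega_*(\mathcal A^{\rm cl})=\omega_*$. Claim 1 follows from Theorem 5 and Lemma 3.

For claim 2, take a decomposition at a level $\alpha>\omega_*$, with $\dim\mathcal X_j\le N$. In a Schur basis, $M_j=D_j+U_j$ with $D_j$ diagonal, $U_j$ strictly upper triangular and $\|U_j\|\le2\|M_j\|$. The diagonal entries have real part at most $s(\mathcal A^{\rm cl})$. In the variation-of-constants series for $e^{t(D_j+U_j)}$, all terms with $N$ or more factors $U_j$ vanish. Hence
$$\|e^{tM_j}\|\le e^{s(\mathcal A^{\rm cl})t}\sum_{k<N}\frac{(2t\|M_j\|)^k}{k!}.$$
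By D1–D3, $\omega(\mathcal A^{\rm cl})\le\max\{s(\mathcal A^{\rm cl}),\alpha\}$. Letting $\alpha\downarrow\omega_*$ proves (12), since the reverse inequality always holds. The choice $\alpha=s(\mathcal A^{\rm cl})$ gives the stated estimate.

For claim 3, one inclusion is the spectral inclusion theorem. Conversely, let $|\zeta|>e^{t\alpha}$ with $\alpha>\omega_*$, and let $\zeta$ have distance $\delta>0$ from $e^{t\sigma(\mathcal A^{\rm cl})}$. By D3, $\zeta-T(t)$ is invertible on $\ker P$. Its restriction $S_j$ to a space $\mathcal X_j$ of dimension $n_j\ge1$ satisfies
$$\|S_j^{-1}\|\le\|S_j\|^{n_j-1}/|\det S_j|\le\|S_j\|^{n_j-1}\delta^{-n_j}.$$
This is bounded uniformly in $j$, so $\zeta\in\rho(T(t))$.

For claim 4, take $\alpha=-\omega(-\mathcal A^{\rm cl})$. For $h\in\ker P$, D3 gives $\|h\|\le\|T(-t)\|\,\|T(t)h\|\to0$ as $t\to\infty$. ∎

The case $\mathcal Z=\{0\}$, $\mathcal B=0$ shows that the theorem applies to every generator. For control design, it is combined with the bound $\omega_*\le\omega(\mathcal A^{\rm d})$ for $\mathcal A^{\rm d}\in\{\mathcal A^{\rm dc},\mathcal A^{\rm do}\}$:

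- If the plant has one exponentially stabilizing state feedback or output injection, then any closed loop satisfying (11) is exponentially stable exactly if the real parts of its eigenvalues have a negative upper bound.
- If such designs exist for every decay rate, then all these closed loops satisfy the SDGC.

Eigenvalues also determine the decay when they approach the imaginary axis.

**Corollary 9.** *In Theorem 8, let $\omega_*<0$, let $T$ be bounded, and let $\mathcal A^{\rm cl}$ have no eigenvalue on $\mathrm i\mathbb R$. For $\theta>0$, the estimate $\|T(t)(\mathcal A^{\rm cl})^{-1}\|=O(t^{-1/\theta})$ holds if and only if there is $c>0$ such that all eigenvalues satisfy*
$$\operatorname{Re}\lambda\le-c\,(1+|\operatorname{Im}\lambda|)^{-\theta}.\tag{13}$$

**Proof.** Spectral points other than eigenvalues have real part at most $\omega_*<0$. Hence $\mathrm i\mathbb R\subset\rho(\mathcal A^{\rm cl})$. With $d(\xi)=\operatorname{dist}(\mathrm i\xi,\sigma(\mathcal A^{\rm cl}))$, condition (13) is equivalent to $1/d(\xi)=O(|\xi|^\theta)$.

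Take a decomposition at level $0$ and apply R4 to the blocks $\mathrm ij+M_j$ of each size. Split their triangular forms as $D+U$, with $D$ diagonal and $U$ strictly upper triangular. The matrix $W=(\mathrm i\xi-D)^{-1}U$ is nilpotent, and its entries are bounded uniformly in $j$ and $\xi$. Since
$$(\mathrm i\xi-D-U)^{-1}=\sum_{k<N}W^k(\mathrm i\xi-D)^{-1},$$
D2 and D3 give
$$1/d(\xi)\le\|R(\mathcal A^{\rm cl},\mathrm i\xi)\|\le C\,(1+1/d(\xi)).$$
R5 completes the proof. ∎

### 4.2 Bounded perturbations

The following condition yields $\omega_*=-\infty$ without a stabilizing design.

**Definition 10.** A generator $\mathcal A$ has *bounded density* if for each $L>0$ there is an integer $m(L)$ with the following property. Whenever $\xi\in\mathbb R$ and a subspace $V\subset D(\mathcal A)$ satisfy
$$\|(\mathcal A-\mathrm i\xi)h\|\le L\|h\|,\qquad h\in V,\tag{14}$$
then $\dim V\le m(L)$.

**Theorem 11.** *For a generator $\mathcal A$ on a Hilbert space, consider the following statements.*

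- *(a) $\mathcal A$ has bounded density.*
- *(b) For every bounded $\mathcal D$, every generator $\mathcal A'\sim\mathcal A+\mathcal D$ has $\omega_*(\mathcal A')=-\infty$ and satisfies the SDGC.*
- *(c) For every bounded $\mathcal D$, the operator $\mathcal A+\mathcal D$ satisfies the SDGC.*

*Then (a)⇒(b)⇒(c). If $\mathcal A$ has compact resolvent, all three are equivalent.*

**Proof.** *(a)⇒(b).* Bounded density passes to $\mathcal A+\mathcal D$. By Lemma 4 and (12), it suffices to show $\omega_*(\mathcal A)=-\infty$.

Let $b>\max\{0,\omega(\mathcal A)\}$ and $\lambda\in\rho(\mathcal A)$ with $|\operatorname{Re}\lambda|\le b$. Let $E$ be the spectral projection of $R(\lambda)^*R(\lambda)$ for $(1,\infty)$. Then $V=R(\lambda)\operatorname{ran}E$ satisfies (14) with $L=1+b$ and $\xi=\operatorname{Im}\lambda$. Hence $\operatorname{rank}E\le m:=m(1+b)$, and
$$a_m(R(\lambda))\le\|R(\lambda)(I-E)\|\le1.$$
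As the resolvent is bounded on $\mathbb C_b$, this gives $\omega_*(\mathcal A)\le-b$ for arbitrarily large $b$.

The implication (b)⇒(c) is immediate.

*(c)⇒(a) for compact resolvent.* Suppose that (a) fails for some $L$. The Jordan blocks of Zabczyk (1975) will be inserted into $\mathcal A$.

Choose inductively $\xi_n$ and $V_n$ satisfying (14), with $\dim V_n=n$ and
$$V_n\perp V_k,\qquad(\mathcal A-\mathrm i\xi_n)V_n\perp(\mathcal A-\mathrm i\xi_k)V_k,\qquad k<n.$$
This is possible because these are at most $n(n-1)$ linear constraints, while (14) holds on subspaces of arbitrarily large dimension.

Let $\Pi_n$ be the orthogonal projection onto $V_n$, and let $J_n$ be the nilpotent shift in an orthonormal basis of $V_n$. By orthogonality, the strong sums
$$\mathcal D_0=-\sum_n(\mathcal A-\mathrm i\xi_n)\Pi_n,\qquad J=\sum_nJ_n\Pi_n$$
are bounded. For $\kappa\ge0$, the operator $\mathcal A_\kappa=\mathcal A+\mathcal D_0+\kappa J$ acts on $V_n$ as $\mathrm i\xi_n+\kappa J_n$. For the unit vector $e_n\in V_n$ with equal coordinates,
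$$\langle e^{t\kappa J_n}e_n,e_n\rangle=\sum_{k<n}\Big(1-\frac kn\Big)\frac{(t\kappa)^k}{k!}\to e^{t\kappa},\qquad n\to\infty.$$
Thus $\omega(\mathcal A_\kappa)\ge\kappa$.

Now let $\lambda\in\sigma(\mathcal A_\kappa)\setminus \mathrm i\mathbb R$. As $\mathcal A_\kappa$ has compact resolvent, some $g\ne0$ is orthogonal to $\operatorname{ran}(\lambda-\mathcal A_\kappa)$. This range contains every $V_n$, so $g\perp\operatorname{ran}J$. Consequently, $g\perp\operatorname{ran}(\lambda-\mathcal A_0)$ and $\lambda\in\sigma(\mathcal A_0)$. Therefore $s(\mathcal A_\kappa)\le\max\{0,s(\mathcal A_0)\}$ for all $\kappa$, and (c) fails for large $\kappa$. ∎

#### Application to the example system

**Theorem 12.** *Every realization $\mathcal A$ of (4) has bounded density and $\omega_*(\mathcal A)=-\infty$. It satisfies the SDGC and all conclusions of Theorem 8 with $\omega_*=-\infty$. In particular, if it generates a group, it has a Riesz basis with parentheses of bounded length.*

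**Proof.** Let $V$ and $\xi$ satisfy (14). With $\|\mathcal D\|$ the norm of $\mathcal D$ on $\mathcal W$, put
$$\kappa_l=(|\xi|/|c_l|)^{1/\nu_l},\qquad\gamma=\min_l|c_l|\nu_l^{-1/2},\qquad K=2(L+\|\mathcal D\|)/\gamma.$$
Let $V_0$ consist of those $h=(w,v)\in V$ for which $v=0$ and, for each $l$:

- the derivatives of $w_l$ of orders $0,\dots,\nu_l-1$ agree at $z=0$ and $z=1$;
- the Fourier coefficients $\hat w_l(k)$, $k\in2\pi\mathbb Z$, vanish for $k=0$ and for $\big||k|-\kappa_l\big|\le K$.

The codimension of $V_0$ in $V$ is at most $n+\sum_l\nu_l+d(K+3)$, independently of $\xi$.

The remaining frequencies satisfy $|k|>1$ and
$$|c_l(\mathrm ik)^{\nu_l}-\mathrm i\xi|\ge|c_l|\,\big||k|^{\nu_l}-\kappa_l^{\nu_l}\big|\ge|c_l|\,K\,|k|^{\nu_l-1}.$$
For $h\in V_0$, Parseval's identity therefore gives
$$\|(c_l\partial_z^{\nu_l}-\mathrm i\xi)w_l\|_{L^2}\ge\gamma K\|w_l\|_{H^{\nu_l-1}}.$$
Together with (4) and (14),
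$$\gamma K\|h\|_{\mathcal W}\le\|(\mathcal A-\mathrm i\xi)h\|+\|\mathcal Dh\|\le(L+\|\mathcal D\|)\|h\|_{\mathcal W}.$$
By the choice of $K$, $V_0=\{0\}$. This bounds $\dim V$, and Theorems 11 and 8 give the remaining claims. ∎

In Riemann coordinates, the pneumatic system of Riesmeier and Woittennek (2022a,b) has the form (4) with $d=2$ and $\nu_1=\nu_2=1$. The observer states are appended to $v$. Theorem 12 justifies the eigenvalue test for every compensator order and all gains for which the loop generates a semigroup.

This includes reflection-free designs, whose desired operator has only finitely many eigenvalues and is not Riesz-spectral. Under the same proviso, it includes several lines of incommensurate lengths, loop delays, and attached diffusive or beam elements.

## 5. Conclusion

On a Hilbert space, a generator can be stabilized through finitely many suitably chosen inputs exactly if it is the sum of an exponentially stable part and a Riesz family of uniformly bounded matrices shifted along the imaginary axis. This structure is inherited by closed loops with finite-dimensional compensators or exact observers. By (10) and (12), the SDGC can fail in such a loop only if its growth bound already equals the limit of what finitely many inputs can achieve.

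Semigroup generation by the closed loop is assumed throughout. No Riesz basis is claimed for the fast remainder, which may have no eigenvectors at all. The convergence of the late-lumping spectra with increasing approximation order is a separate question and is not treated here.
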